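# A MULTISCALE PARTIAL BUNDLE METHOD AND THE COMPLEXITY OF CONVEX MINIMAX PROBLEMS OVER METRIC INDEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many component evaluations are needed, in unrestricted dimension, to minimize the supremum of a family of 1-Lipschitz convex functions over a closed convex subset of the Euclidean unit ball. Let the components be 1-Lipschitz in an index from a totally bounded metric space with covering numbers $N(\cdot)$. For every such space, the randomized complexity at accuracy $\varepsilon$ is
$$\varepsilon^{-2}+\sup\{N(\delta)\,\delta/\varepsilon:\ \varepsilon\le\delta\le\varepsilon^{1/3}\},$$
up to absolute constants, a constant rescaling of $\varepsilon$, and a factor $\log^2(1/\varepsilon)$ on the second term. The upper bound is attained by a partial bundle method that checks each scale of the index set at its own frequency. In the following cases no logarithm is lost. For $m$ unrelated components the complexity is $\Theta(\varepsilon^{-2}+m\varepsilon^{-2/3})$. For $m$ semi-infinite components, each Hölder smooth of order $s$ on a $k$-dimensional cube, it is $\Theta(\varepsilon^{-2}+m\varepsilon^{-\max\{\kappa,(2+\kappa)/3\}})$ whenever $\kappa=k/s\ne1$. Deterministic methods need $\Omega(N(10\varepsilon)/\varepsilon)$ evaluations on every metric index set.

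*Mathematics Subject Classification.* 90C47, 90C34, 90C60.

*Key words and phrases.* Minimax problem, semi-infinite programming, partial bundle method, oracle complexity, covering numbers.

## 1. Introduction

This paper concerns the convex constrained minimax problem
$$F^*=\min\{F(x):x\in C\},\qquad F(x)=\sup_{y\in Y}f(x,y).\tag{1}$$
Here $C$ is a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^n$, $F$ is finite, and the components $f(\cdot,y)$ are convex and possibly nondifferentiable. An *oracle call* at $(x,y)\in C\times Y$ returns $f(x,y)$ and a subgradient of $f(\cdot,y)$ of norm at most 1. Other radii and subgradient bounds reduce to this case by scaling. An *$\varepsilon$-solution* is a point $x\in C$ with $F(x)\le F^*+\varepsilon$.

Such problems arise in robust design, Chebyshev approximation and Lagrangian relaxation. The index set is usually large, so even one value of $F$ is expensive. The basic question is how much of this work can be avoided by evaluating only some of the components.

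For $Y=\{1,\dots,m\}$, Gaudioso et al. [11] introduced a bundle method that enriches its model with one component at a time. Tang, Jian and Li [21] extended it to convex constraints through the proximal-projection technique of Kiwiel [14]. They proved convergence and observed savings in experiments. Their method knows $F$ completely at each stability center, and their analysis does not depend on the rule for selecting components. On the complexity side, Carmon et al. [5] proved the lower bound $\Omega(m\varepsilon^{-2/3}+\varepsilon^{-2})$. Asi et al. [1] matched it up to polylogarithmic factors, using ball acceleration and bias reduction.

For infinite $Y$, the standard tools are discretization and cutting planes with inexact inner maximization [9, 17]. Royset and Pee [19] studied how to divide a computing budget between discretization and optimization. Random sampling of indices is analyzed in [13, 22]. For Lipschitz dependence on $y\in[0,1]^k$, the recent bound of Gladin et al. [13] is $\widetilde O(\varepsilon^{-k-2})$, while applying [1] to a grid gives $\widetilde O(\varepsilon^{-k-2/3}+\varepsilon^{-2})$. Both bounds multiply the size of the finest grid by a power of $1/\varepsilon$.

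We treat finite and infinite index sets together and determine what the similarity of components is worth. Suppose that $(Y,d)$ is a totally bounded metric space and
$$|f(x,y)-f(x,y')|\le d(y,y')\qquad(x\in C,\ y,y'\in Y).\tag{2}$$
Let $N(\delta)$ be the least number of closed balls of radius $\delta$ that cover $Y$. Theorem 5.3 shows that, for every such $Y$, the dimension-free randomized complexity is
$$\varepsilon^{-2}+\sup_{\varepsilon\le\delta\le\varepsilon^{1/3}}N(\delta)\,\frac{\delta}{\varepsilon},\tag{3}$$
up to constants, a constant rescaling of $\varepsilon$, and a factor $\log^2(1/\varepsilon)$ on the second term. Thus a $\delta$-net has to be swept about $\delta/\varepsilon$ times, and structure at scales above $\varepsilon^{1/3}$ does not help.

The logarithms are absent when the terms in (3) vary geometrically with the scale. Theorem 5.4 records the main cases.

- For $m$ unrelated components the complexity is $\Theta(\varepsilon^{-2}+m\varepsilon^{-2/3})$. This closes the gap between [1] and [5].
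- For $m$ semi-infinite components, each Hölder smooth of order $s$ on $[0,1]^k$, there is a transition at $\kappa=k/s=1$. The complexity is $\Theta(\varepsilon^{-2}+m\varepsilon^{-(2+\kappa)/3})$ for $\kappa<1$, and $\Theta(\varepsilon^{-2}+m\varepsilon^{-\kappa})$ for $\kappa>1$.

In the last case the work beyond $O(\varepsilon^{-2})$ is that of a constant number of sweeps of the finest discretization. By contrast, a deterministic method needs the equivalent of $\Omega(1/\varepsilon)$ such sweeps. The rule for selecting components therefore changes the order of the complexity.

Our algorithm is a level bundle method [15, 3] that makes one projection onto $C$ per cut. It samples components with weights that grow when they are violated, an idea from [7, 20]. The weights are the implicitly normalized ones of Audibert and Bubeck [2], which are used to remove logarithms in discrepancy theory [18]. The decomposition by scales is related to chaining [8, 6] and to multilevel Monte Carlo [12]. However, controlling a term of size $\delta$ through its variance takes about $(\delta/\varepsilon)^2$ samples, whereas (3) allows only $\delta/\varepsilon$. The new step is to check each part of $Y$ at *averages* of the iterates, over nested and adaptively chosen time blocks, and to charge it only for one band of function values. Convexity then joins these checks into a certificate.

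The results count oracle calls, and the lower bounds require large dimension. We do not close the logarithmic gap in borderline cases such as $\kappa=1$.

Section 2 states the algorithm, and Section 3 analyzes it. Section 4 bounds the bundle size by aggregation. Section 5 proves the lower bounds and the main theorems, and Section 6 concludes.

## 2. The algorithm

Fix $\varepsilon\in(0,1]$ and put
$$\delta_j=2^j\varepsilon,\qquad J=\lfloor\tfrac23\log_2(1/\varepsilon)\rfloor,\qquad \Delta=\delta_J\le\varepsilon^{1/3}.$$
For $Q\subseteq Y$ let $f_Q(x)=\sup_{y\in Q}f(x,y)$, which is convex and 1-Lipschitz on $C$. We write $a_+=\max\{a,0\}$ and denote the projection onto $C$ by $P_C$. The algorithm uses the index set only through the following assumption.

**Assumption 1.** For $j=0,\dots,J$ we are given a partition $\mathcal Y_j$ of $Y$ into $N_j$ nonempty *cells of level $j$*. For $j<J$, each cell of level $j$ lies in a cell of level $j+1$. Given $x\in C$ and $Q\in\mathcal Y_j$, we can find an index $y$ with
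$$f_Q(x)-\delta_j\le f(x,y)\le f_Q(x).\tag{4}$$

Finding $y$ and its value $f(x,y)$ is called *evaluating $Q$ at $x$*. For finite $Y$ one may take singletons at every level. Under (2), any point of a cell of diameter at most $\delta_j$ satisfies (4). Cells of different levels are regarded as different objects, even when they are equal as sets. A cell $Q'$ is *below* $Q$ if $Q'\subseteq Q$ and its level is at most that of $Q$. This includes $Q'=Q$.

Define
$$w_j=2^jN_j,\qquad D=\Big(\sum_{j=0}^J\sqrt{w_j}\Big)^2,\qquad \varepsilon_j=\varepsilon\sqrt{w_j/D},\qquad T_j=\frac{\delta_j}{\varepsilon_j}=\sqrt{\frac{2^jD}{N_j}}.$$
Since $N_{j+1}\le N_j$, we have
$$\sum_j\varepsilon_j=\varepsilon,\qquad \sum_jN_jT_j=D,\qquad T_j\ge1,\qquad T_{j+1}\ge\sqrt2\,T_j.\tag{5}$$
The number of iterations is $S$, the smallest power of two with $S\ge\max\{20\varepsilon^{-2},6D\}$. The algorithm tests a given target value $\alpha$, and it has three ingredients.

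*Cuts.* The bundle is a polyhedron $P$. Its point of least norm is $v$, and the trial point is $z=P_C(v)$. Suppose $f(z,y)>\alpha$, and let $g$ be the corresponding subgradient. To *cut with $y$* is to intersect $P$ with the halfspaces
$$\{x:f(z,y)+\langle g,x-z\rangle\le\alpha\},\qquad\{x:\langle v-z,x-z\rangle\le0\}.\tag{6}$$
If the new $P$ misses the unit ball, the algorithm stops and reports "$F^*>\alpha$". Otherwise $v$ and $z$ are recomputed. The *depth* of the cut is the value of $f(z,y)-\alpha$ before this update.

*Weights.* Each cell has a score $H_Q\ge0$. The scores of level $j$ determine the probabilities
$$p_Q=\frac{\varepsilon_j^2}{N_j(\lambda_j-H_Q)^2}\qquad(Q\in\mathcal Y_j),\tag{7}$$
where $\lambda_j>\max_{Q\in\mathcal Y_j}H_Q$ is the unique number for which they sum to 1.

*Blocks.* A *dyadic interval* is a set obtained from $\{1,\dots,S\}$ by zero or more halvings. A dyadic interval $B$ with first element $t$ is *admissible* for $Q$ if, in Step 2 of iteration $t$,
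$$6\delta_i|B|/S\le\lambda_i-H_{Q'}\quad\text{for every level } i\text{ and every }Q'\in\mathcal Y_i\text{ below }Q.\tag{8}$$
Singletons are always admissible. Indeed, $p_{Q'}\le1$ gives $\lambda_i-H_{Q'}\ge\varepsilon_i/\sqrt{N_i}$, and $S\ge6D\ge6T_i\sqrt{N_i}$. For the iterates $z^t$ below, we write $z_B=|B|^{-1}\sum_{t\in B}z^t$.

**Algorithm 2.1.** (Multiscale partial bundle method)

**Step 0. Initialization.** Set $P=\mathbb R^n$, $v=0$, $z=P_C(0)$, $t=1$, and $H_Q=0$ for all cells. There is no stability center and no open block.

**Step 1. Stability test.** If a stability center $\hat v$ exists and $\|v-\hat v\|\le\Delta$, go to Step 2. Otherwise evaluate all cells of level $J$ at $z$ (a *coarse sweep*). If some value exceeds $\alpha+\Delta$, cut with its index and repeat Step 1. If none does, set $\hat v=v$.

**Step 2. Scheduling.** Set $z^t=z$ and compute (7) for all levels. Each cell without an open block opens, as its next block, the longest admissible dyadic interval that starts at $t$.

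**Step 3. Partial evaluation.** Draw a level $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$, and then a cell $Q\in\mathcal Y_j$ with probability $p_Q$. Evaluate $Q$ at $z^t$. If the value exceeds $\alpha+\varepsilon$, cut with its index.

**Step 4. Audit.** For each cell $Q$ whose open block $B$ ends at $t$, evaluate $Q$ at $z_B$. With $j$ the level of $Q$ and $a$ the value obtained, set
$$H_Q:=H_Q+\frac{|B|}{S}\min\{(a-\alpha-2\delta_j)_+,\,3\delta_j\},\tag{9}$$
and close the block. When this is done, if $t<S$, increase $t$ by 1 and return to Step 1.

**Step 5. Stopping criterion.** If $\sum_j\max_{Q\in\mathcal Y_j}H_Q\le3\varepsilon$, return $\bar x=S^{-1}\sum_tz^t$. Otherwise report failure.

**Remark 1.**

- (On Step 1) At a stability center, the objective is needed only to accuracy $\Delta\approx\varepsilon^{1/3}$. There are $O(\Delta^{-2})$ coarse sweeps, and the cube root arises from the balance $\Delta^{-2}=\Delta/\varepsilon$.
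- (On Step 2) A typical cell of level $j$ is audited about $T_j$ times. A cell with a relatively high score is both sampled and audited more often.
- (On Step 3) This is the only random step. A subgradient and a projection are needed only when a cut is made.
- (On Step 4) Level $j$ accounts for function values between $\alpha+3\delta_j$ and $\alpha+3\delta_{j+1}$. Larger values are left to the coarser levels. All evaluation points lie in $C$.

## 3. Global convergence and complexity

We prove three claims about Algorithm 2.1:

(a) it makes $O(\varepsilon^{-2}+D)$ cell evaluations;

(b) any conclusion it reaches is correct;

(c) it reports failure with probability at most $1/2$.

We begin with the cuts.

**Lemma 3.1.**

(i) If a cut stops the algorithm, then $F^*>\alpha$.

(ii) Any other cut, of depth $\eta$, increases $\|v\|^2$ by at least $\eta^2$.

(iii) There are at most $4\Delta^{-2}$ coarse sweeps.

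(iv) $F(z^t)\le\alpha+3\Delta$ for all $t$.

*Proof.* Both halfspaces in (6) contain the level set $L=\{x\in C:F(x)\le\alpha\}$. Hence $L\subseteq P$ throughout, which gives (i).

Let $v^+$ be the new point of least norm. It lies in the old polyhedron, so
$$\langle v,v^+-v\rangle\ge0,\quad\text{and hence}\quad\|v^+\|^2\ge\|v\|^2+\|v^+-v\|^2.\tag{10}$$
The second halfspace in (6) gives $\|v^+-v\|\ge\|v^+-z\|$. The first gives $\|v^+-z\|\ge\eta$, since $\|g\|\le1$. This proves (ii).

The polyhedra decrease, so the current $v$ and the current center satisfy
$$\langle\hat v,v-\hat v\rangle\ge0,\quad\text{and hence}\quad\|v\|^2\ge\|\hat v\|^2+\|v-\hat v\|^2.\tag{11}$$
Thus $\|\hat v\|^2$ grows by more than $\Delta^2$ at each change of center. Since $\|v\|\le1$, at most $\Delta^{-2}+1$ sweeps produce a center. By (ii), at most $\Delta^{-2}+1$ produce a cut. As $\Delta\le1$, (iii) follows.

Finally, (4) and the test in Step 1 give $F(P_C(\hat v))\le\alpha+2\Delta$. In Step 2 we have $\|z^t-P_C(\hat v)\|\le\|v-\hat v\|\le\Delta$, and (iv) follows. □

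**Lemma 3.2.** If $Q'$ is below $Q$, then each block of $Q$ is contained in a block of $Q'$. The total number of blocks, over all cells, is at most $55D$.

*Proof.* We first show that a dyadic interval $I$ that properly contains a block of a cell is inadmissible for that cell. The blocks of the cell are disjoint dyadic intervals. Hence the block containing the first element of $I$ is a proper subset of $I$ and starts at that element. Step 2 chose it as the longest admissible interval starting there, so $I$ is inadmissible.

By (8), a block of $Q$ is admissible for $Q'$. It therefore cannot properly contain a block of $Q'$, and so it is contained in one.

A family of disjoint dyadic intervals has at most one more member than it has proper dyadic superintervals. So the number of blocks of a cell is at most one plus the number of its inadmissible intervals.

Consider an interval of length $\tau S$; there are $1/\tau$ of these. If a cell $Q'$ of level $i$ violates the inequality in (8), then (7) gives $p_{Q'}>1/(36N_iT_i^2\tau^2)$. At most $36N_iT_i^2\tau^2$ cells of level $i$ can do so. Each of them is below exactly one cell of level $j\ge i$. The interval is therefore inadmissible for at most
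$$\min\Big\{N_j,\ \sum_{i\le j}36N_iT_i^2\tau^2\Big\}$$
cells of level $j$. Use the first bound for $\tau>1/(6T_j)$ and the second otherwise. Multiplying by $1/\tau$ and summing over dyadic $\tau$, we find that level $j$ has at most
$$N_j+12N_jT_j+12\sum_{i\le j}N_iT_i\,\frac{T_i}{T_j}$$
blocks. By (5), $\sum_{j\ge i}T_i/T_j\le(1-2^{-1/2})^{-1}<3.5$. The total over $j$ is at most $D+12D+42D$. □

The next lemma shows that the scores certify the quality of $\bar x$.

**Lemma 3.3.** If Step 5 is reached, then
$$F(\bar x)\le\alpha+3\varepsilon+\sum_{j=0}^J\max_{Q\in\mathcal Y_j}H_Q .$$

*Proof.* Fix $y\in Y$. Let $Q_j\in\mathcal Y_j$ contain $y$, and let $\mathcal B_j$ be the partition of $\{1,\dots,S\}$ into the blocks of $Q_j$. By Lemma 3.2, $\mathcal B_{j+1}$ refines $\mathcal B_j$. Put
$$W_j=\sum_{B\in\mathcal B_j}\frac{|B|}{S}\big(f(z_B,y)-\alpha-3\delta_j\big)_+ .$$
By (4), the audit of $Q_j$ on $B$ returns a value $a\ge f(z_B,y)-\delta_j$. The identity $u_+=\min\{u_+,3\delta_j\}+(u-3\delta_j)_+$ and (9) therefore give
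$$W_j\le H_{Q_j}+\sum_{B\in\mathcal B_j}\frac{|B|}{S}\big(f(z_B,y)-\alpha-6\delta_j\big)_+ .$$
For $j<J$ the last sum is at most $W_{j+1}$, by Jensen's inequality on each block of $\mathcal B_j$. For $j=J$ it vanishes, by Lemma 3.1(iv) and convexity. Hence $W_0\le\sum_jH_{Q_j}$. One more application of Jensen's inequality gives $f(\bar x,y)-\alpha-3\varepsilon\le W_0$. Take the supremum over $y$. □

It remains to bound the scores. Let $p_Q^t$ be the weight in iteration $t$, and for $Q\in\mathcal Y_j$ put
$$e_Q^t=\big(f_Q(z^t)-\alpha-2\delta_j\big)_+ .$$

**Lemma 3.4.** If Step 5 is reached, then for each level $j$,
$$\max_{Q\in\mathcal Y_j}H_Q\le2\varepsilon_j+\frac2S\sum_{t=1}^S\sum_{Q\in\mathcal Y_j}p_Q^te_Q^t .$$

*Proof.* For the scores of level $j$, define
$$\Phi(H)=\min_{\lambda>\max_QH_Q}\Big\{\lambda+\frac{\varepsilon_j^2}{N_j}\sum_{Q\in\mathcal Y_j}\frac1{\lambda-H_Q}\Big\}.$$
The minimizer is $\lambda_j$. Moreover, $\Phi(0)=2\varepsilon_j$ and $\Phi(H)\ge\max_QH_Q$.

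Scores never decrease, so $\lambda_j$ never decreases. During a block of $Q$, the score $H_Q$ is constant. Hence $\lambda_j-H_Q$ is nondecreasing on the block, and $p_Q^t$ is nonincreasing.

Let $b_Q$ be the increase of $H_Q$ in iteration $t$. It is zero unless a block $B$ of $Q$ ends at $t$. In that case (9), (8) and the monotonicity just noted give
$$b_Q\le3\delta_j|B|/S\le\tfrac12(\lambda_j-H_Q).$$
Using the old $\lambda_j$ as a trial value in the new potential, we obtain
$$\Phi(H+b)-\Phi(H)\le\frac{\varepsilon_j^2}{N_j}\sum_Q\frac{b_Q}{(\lambda_j-H_Q)(\lambda_j-H_Q-b_Q)}\le2\sum_Qp_Q^tb_Q .$$
By (4) and convexity,
$$b_Q\le\frac{|B|}S\big(f_Q(z_B)-\alpha-2\delta_j\big)_+\le\frac1S\sum_{t'\in B}e_Q^{t'} .$$
Since $p_Q^t\le p_Q^{t'}$ for $t'\in B$, it follows that $p_Q^tb_Q\le S^{-1}\sum_{t'\in B}p_Q^{t'}e_Q^{t'}$. Summing over all iterations proves the lemma. □

**Theorem 3.5.** Under Assumption 1, for any $\alpha$, Algorithm 2.1 makes at most $100(\varepsilon^{-2}+D)$ cell evaluations and at most $\varepsilon^{-2}+1$ cuts. It reports failure with probability at most $1/2$. Otherwise it either correctly reports $F^*>\alpha$ or returns $\bar x\in C$ with $F(\bar x)\le\alpha+6\varepsilon$.

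*Proof.* The definition of $J$ gives $\varepsilon^{-2}<8^{J+1}$, and so $\Delta^{-2}<8\cdot2^J$. By Lemma 3.1(iii), Step 1 makes at most $32w_J\le32D$ evaluations. Step 3 makes at most $S\le40\varepsilon^{-2}+12D$, and Step 4 makes at most $55D$. Every cut has depth greater than $\varepsilon$, so Lemma 3.1(ii) bounds the number of cuts. Correctness follows from Lemmas 3.1(i) and 3.3.

Let $\eta_t$ be the depth of the cut in Step 3 of iteration $t$, with $\eta_t=0$ if there is none. A cut in Step 3 that stops the algorithm has depth at most $3\Delta\le3$. With Lemma 3.1(ii), this gives $\sum_t\eta_t^2\le10$.

Suppose that $Q\in\mathcal Y_j$ is drawn and $e_Q^t>0$. By (4), the value found is at least $\alpha+\delta_j+e_Q^t>\alpha+\varepsilon$. So a cut is made, and
$$\eta_t^2\ge(\delta_j+e_Q^t)^2\ge4\delta_je_Q^t .$$
Level $j$ is drawn with probability at least $2^{-j-1}=\varepsilon/(2\delta_j)$. Conditionally on the history before the draw, the expectation of $\eta_t^2$ is therefore at least $2\varepsilon\sum_Qp_Q^te_Q^t$, where the sum runs over the cells of all levels.

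Put $Z=\frac2S\sum_t\sum_Qp_Q^te_Q^t$, summed over the iterations whose Step 3 is reached. Then $\mathbb EZ\le10/(S\varepsilon)\le\varepsilon/2$. By Lemma 3.4 and (5), failure implies $Z>\varepsilon$. Markov's inequality completes the proof. □

A search over $\alpha$ now solves (1) without an additional logarithm.

**Theorem 3.6.** Under Assumption 1, there is a randomized method that terminates almost surely and returns $x\in C$ and $\ell\in\mathbb R$ with
$$\ell\le F^*\le F(x)\le\ell+9\varepsilon .$$
In expectation it uses $O(\varepsilon^{-2}+D)$ cell evaluations, and $O(\varepsilon^{-2})$ subgradients and projections onto $C$. The constants are absolute.

*Proof.* Evaluate all cells of level $J$ at $x=P_C(0)$, and let $\ell$ be the largest value minus 2. Then $\ell\le F^*\le F(x)\le\ell+3$.

Let $i_0$ be the largest integer with $\delta_{i_0}\le1$. We perform stages $i=i_0,\dots,0$. Stage $i$ starts with $\ell\le F^*\le F(x)\le\ell+18\delta_i$, which holds for $i=i_0$. It calls Algorithm 2.1 with $\delta_i$ in place of $\varepsilon$ and with the partitions $\mathcal Y_{\min\{i+j,J\}}$, for $0\le j\le J_i=\lfloor\frac23\log_2(1/\delta_i)\rfloor$. These satisfy Assumption 1 at that accuracy. A call that fails is repeated, so each call takes at most two runs in expectation. If it reports $F^*>\alpha$, we set $\ell=\alpha$. Otherwise we set $x=\bar x$.

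A first call with $\alpha=\ell+6\delta_i$ leaves $F(x)\le\ell+12\delta_i$. A second call with $\alpha=\ell+3\delta_i$ leaves $F(x)\le\ell+9\delta_i$. This is the starting condition of the next stage, and for $i=0$ it is the conclusion.

Let $D_i$ be the value of $D$ in stage $i$. Separate the terms with $i+j\le J$ from the others, and use $2^{J_i}\le\delta_i^{-2/3}\le2^{-2i/3}2^{J+1}$. This gives
$$\sqrt{D_i}\le2^{-i/2}\sqrt D+3.5\sqrt{2^{J_i}N_J}\le6\cdot2^{-i/3}\sqrt D .$$
The bounds of Theorem 3.5 therefore sum geometrically over the stages. □

## 4. Improvement by subgradient aggregation

The polyhedron $P$ may collect $O(\varepsilon^{-2})$ halfspaces. They can be compressed as in the restricted memory level method [3]. For $u\in\mathbb R^n$ let $A(u)=\{x:\langle u,x-u\rangle\ge0\}$.

**Algorithm 4.1.** (Multiscale partial bundle method with aggregation)

Follow Algorithm 2.1, with one change. At each cut, let the new $P$ be the intersection of $A(v)$, $A(\hat v)$ and the two halfspaces (6). Omit $A(\hat v)$ while there is no center.

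**Theorem 4.2.** Theorems 3.5 and 3.6 hold for Algorithm 4.1. Apart from the description of the cells, it stores $O(\log S)$ vectors and $O(1)$ scalars per cell.

*Proof.* If $u$ is the point of least norm of a convex set containing $L$, then $L\subseteq A(u)$. By induction, $L\subseteq P$ throughout. Inequalities (10) and (11) hold because the new $P$ lies in $A(v)\cap A(\hat v)$. These facts and (6) are all that the proof of Lemma 3.1 uses, and the later proofs depend on $P$ only through that lemma.

The averages $z_B$ are obtained from one running sum for each of the $1+\log_2S$ dyadic lengths. Each cell stores its score and its open block. □

**Remark 2.** Each cut now requires one least-norm problem with at most four linear constraints, followed by one projection onto $C$. As in [14, 21], the set $C$ never enters the quadratic subproblem.

## 5. Optimality results

For a class of problems (1), let $\mathrm{Rand}(\varepsilon)$ be the least $q$ with the following property. For every $n$ and $C$, some randomized method makes at most $q$ oracle calls and finds an $\varepsilon$-solution of each problem in the class with probability at least $2/3$. Define $\mathrm{Det}(\varepsilon)$ in the same way for deterministic methods. By Markov's inequality, the expected bound of Theorem 3.6 also bounds $\mathrm{Rand}$, up to a constant factor, when each cell evaluation takes $O(1)$ calls.

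We use one known result [16, 10]. In sufficiently large dimension, finding an $\varepsilon$-solution for a single 1-Lipschitz convex function on the unit ball, with probability $2/3$, requires $\Omega(\varepsilon^{-2})$ oracle calls. This applies to every class below, by taking $f$ independent of $y$.

For the other terms we need hard instances whose components are uniformly close to each other. Call $\varphi_1,\dots,\varphi_M$ a *family of width $\delta$* if
$$h\le\varphi_i\le h+\delta\qquad(i=1,\dots,M),$$
where $h$ and the $\varphi_i$ are convex and 1-Lipschitz on $\mathbb R^n$, and $h$ is known to the method. The task is to minimize $\max_i\varphi_i$ over the unit ball. A query $(i,x)$ with $\|x\|\le1$ returns $\varphi_i(x)$ and the subgradient of least norm. The answer thus depends only on $\varphi_i$ near $x$.

The first construction adapts the randomly assigned chain of [5]. The function $h$ masks the chain far from the region of interest, much like the wall function of [4].

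**Lemma 5.1.** Let $M,K\ge1$ be integers, and let $\delta>0$ satisfy $K\delta^2\le1$. In a dimension $n=O(K^3\log(2MK))$ there is a random family of width $\delta$ with the following property. Every method making at most $MK/16$ queries has error at least $\delta/(3K)$ with probability at least $0.7$.

*Proof.* Write $x=(x_1,\dots,x_K)$ with $x_j\in\mathbb R^b$. Choose vectors $u_j\in\{\pm b^{-1/2}\}^b$ and owners $o_j\in\{1,\dots,M\}$, all independently and uniformly. Put $\xi_0=\delta$ and $\xi_j=\langle u_j,x_j\rangle$, and define
$$h(x)=\big(\max_j\|x_j\|-\delta\big)_+,\qquad l_j(x)=\frac{\xi_{j-1}-\xi_j}2-\frac{\delta}{8K},\qquad\varphi_i=\max\{h,\ l_j:o_j=i\}.$$
Since $\|x_j\|\le h(x)+\delta$, this family has width $\delta$. Its optimal value is 0, attained at the feasible point $(\delta u_1,\dots,\delta u_K)$.

Let $\theta=1/(16K)$, and say that $x$ *misses* $u_j$ if $|\xi_j|\le\theta\|x_j\|$. If $j\ge2$ and $x$ misses both $u_{j-1}$ and $u_j$, then
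$$l_j(x)\le\theta(h(x)+\delta)-\delta/(8K)<h(x).\tag{12}$$

Fix the random seed of the method. Consider an auxiliary run with a counter $c$, initially 0. On a query $(i,x)$, first increase $c$ by 1 if $c<K$ and $i=o_{c+1}$. Then answer according to $\max\{h,\ l_j:j\le c,\ o_j=i\}$.

As long as $c<j$, this run does not depend on $u_j$. By Hoeffding's inequality, the probability that a given query, or the output, is chosen while $c<j$ and does not miss $u_j$ is at most $2e^{-b\theta^2/2}$. Take $b=O(K^2\log(2MK))$ so large that the union of these events has probability at most $1/20$. Outside this union, (12) shows that the functions $l_j$ with $j\ge c+2$ are inactive near any point chosen when the counter is $c$. The auxiliary run then coincides with the true run.

After the counter reaches $j-1$, the queries up to the first one with $i=o_j$ follow a sequence that does not depend on $o_j$. So this phase ends within $M/8$ queries with probability at most $1/8$. If the counter reaches $K$ within $MK/16$ queries, then more than $K/2$ phases are this short. By Markov's inequality, that has probability at most $1/4$.

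Hence, with probability at least $0.7$, the true output $x$ misses $u_K$. Let $G=\max_i\varphi_i(x)\ge h(x)$. Then
$$KG\ge\sum_jl_j(x)=\frac{\delta-\xi_K}2-\frac\delta8\ge\frac{3\delta}8-\frac{G+\delta}{32},$$
which gives $G\ge\delta/(3K)$. □

Against deterministic methods, a long chain fits into a width comparable to the error. The rule for assigning links below is that of Woodworth and Srebro [23]. The additional point is to choose $h$ so that it covers a whole tree of possible chains.

**Lemma 5.2.** Let $M,K\ge1$ be integers. In a dimension polynomial in $K$ and $\log(2M)$, every deterministic method making at most $q=K\lfloor M/2\rfloor$ queries has error at least $1/(4K)$ on some family of width $1/K$.

*Proof.* Put $\sigma=K^{-1/2}$, $\gamma=\sigma/(3K)$ and $\theta=\gamma^2/8$. Take a rooted tree of depth $K$ in which each inner node has $\beta=\lfloor8(q+1)/\gamma^2\rfloor+1$ children. Assign unit vectors $u_a\in\mathbb R^b$ to the nodes so that $|\langle u_a,u_{a'}\rangle|\le\theta$ for $a\ne a'$. Random sign vectors achieve this with $b=O(\theta^{-2}K\log\beta)$.

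Suppose that a vector of norm at most 1 has inner product at least $\gamma/2$ in absolute value with $r$ of the $u_a$. Taking their signed sum gives $r\gamma/2\le\sqrt{r+r^2\theta}$, so $r\le8/\gamma^2$. Thus, given any $q+1$ such vectors, every inner node has a child whose vector has inner product less than $\gamma/2$ in absolute value with all of them.

Write $x=(x_1,\dots,x_K)$ with $x_j\in\mathbb R^b$. For a path $\omega=(a_1,\dots,a_K)$ descending from the root, put $\xi_0^\omega=\sigma$ and $\xi_j^\omega=\langle u_{a_j},x_j\rangle$. Define
$$l_j^\omega=(\xi_{j-1}^\omega-\xi_j^\omega-\gamma)_+,\qquad h=\Big(\max_\omega\ \sigma\sum_{j=1}^Kl_j^\omega-\frac1K\Big)_+ .$$
The function $h$ is fixed in advance. We will choose one path $\omega$ and sets $I_i\subseteq\{1,\dots,K\}$, and take
$$\varphi_i=\max\Big\{h,\ \sigma\sum_{j\in I_i}l_j^\omega\Big\}.$$
Each of the $K$ blocks of a subgradient of $\sigma\sum_{j\in I_i}l_j^\omega$ has norm at most $\sigma$. So all these functions are 1-Lipschitz, and the family has width $1/K$.

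Consider the unit vector $x^*=(\sigma u_{a_1},\dots,\sigma u_{a_K})$. All $l_j^\omega$ vanish there. Along any other path, the values $\xi_j$ equal $\sigma$ before the paths separate, and afterwards they are at most $\sigma\theta\le\gamma/2$ in absolute value. At most one link of that path is positive, and it is at most $\sigma$. Hence $h(x^*)=0$, and the optimal value is 0.

Pad the run to exactly $q$ queries and divide it into $K$ epochs of $\lfloor M/2\rfloor$ queries each. During epoch $j$, answer using only $h$ and the links numbered below $j$, which are already determined. After epoch $j$, put $j$ into $I_i$ for every component $i$ not queried in that epoch. Then choose the next node $a_j$ so that $|\xi_j^\omega|<\gamma/2$ at all points queried so far, and also at the output if $j=K$.

These answers agree with the final family. A component queried in epoch $j$ does not contain link $j$, and all later links vanish near the query point.

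At the output, $\sum_jl_j^\omega\ge\sigma-\gamma/2-K\gamma\ge\sigma/2$. Each link belongs to at least half of the components. Averaging over $i$ gives $\max_i\varphi_i\ge\sigma^2/4=1/(4K)$. □

To transfer these bounds to an index set $Y$, let $\psi_1,\dots,\psi_M:Y\to[0,1]$ be positive on pairwise disjoint sets, and let each attain the value 1. Given a family of width $\delta$, put
$$f(x,y)=h(x)+\sum_{i=1}^M\psi_i(y)\big(\varphi_i(x)-h(x)\big).\tag{13}$$
Each $f(\cdot,y)$ is a convex combination of $h$ and one $\varphi_i$, so an oracle call can be simulated with one query. Moreover $F=\max_i\varphi_i$, and the coefficient of each $\psi_i$ lies in $[0,\delta]$.

**Theorem 5.3.** Let $(Y,d)$ be any nonempty totally bounded metric space, and consider the problems (1) that satisfy (2). Let $0<\varepsilon\le1/4$ and $J=\lfloor\frac23\log_2(1/\varepsilon)\rfloor$. There are absolute constants $c_1,c_2>0$ such that
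$$\mathrm{Rand}(36\varepsilon)\le c_1\Big[\varepsilon^{-2}+\Big(\sum_{j=0}^J\sqrt{2^jN(2^j\varepsilon)}\Big)^2\Big],\tag{14}$$
$$\mathrm{Rand}(\varepsilon/10)\ge c_2\Big[\varepsilon^{-2}+\max_{0\le j\le J}2^jN(2^j\varepsilon)\Big],\tag{15}$$
$$\mathrm{Det}(\varepsilon/10)\ge c_2\big[\varepsilon^{-2}+N(\varepsilon)/\varepsilon\big].\tag{16}$$

*Proof.* Put $r_j=2^j\varepsilon$, and choose an $r_j$-net $Z_j$ with $N(r_j)$ points. Map each point of $Y$ to a point of $Z_0$ within distance $r_0$, and each point of $Z_j$ to a point of $Z_{j+1}$ within distance $r_{j+1}$. The nonempty fibers of the composite maps $Y\to Z_j$ form nested partitions. At level $j$ there are at most $N(r_j)$ cells, each of diameter at most $2(r_0+\dots+r_j)<4r_j$. So Assumption 1 holds with $4\varepsilon$ in place of $\varepsilon$, and a cell evaluation takes one call. Theorem 3.6 gives (14).

For $r>0$, a maximal set with pairwise distances greater than $r$ is an $r$-net. It therefore contains $M=N(r)$ points $y_1,\dots,y_M$. Let $\psi_i(y)=(1-2d(y,y_i)/r)_+$. If the family has width at most $r/2$, each term of the sum in (13) is nonnegative and 1-Lipschitz in $y$. The sum equals the largest term, so (2) holds.

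For (15), apply Lemma 5.1 with $r=r_j$, $\delta=r_j/2$ and $K=2^j$. Then $K\delta^2=8^j\varepsilon^2/4\le1$, and the error is at least $\varepsilon/6$. So more than $2^jN(r_j)/16$ calls are needed.

For (16), apply Lemma 5.2 with $r=\varepsilon$ and $K=\lceil2/\varepsilon\rceil\le9/(4\varepsilon)$. The error is at least $\varepsilon/9$, so more than $(N(\varepsilon)-1)/\varepsilon$ calls are needed. Combining each bound with the $\Omega(\varepsilon^{-2})$ bound completes the proof. □

The squared sum in (14) is at most $(J+1)^2$ times the maximum in (15). That maximum is within a factor 2 of the supremum in (3). This establishes (3).

We finish with two classes for which we obtain exact orders. The *finite class* has $Y=\{1,\dots,m\}$, with no relation assumed between the components. The *Hölder class* of order $s>0$ has $Y=\{1,\dots,m\}\times[0,1]^k$. With $\nu=\lceil s\rceil-1$, it requires that for all $x$ and $i$, the function $f(x,(i,\cdot))$ has partial derivatives of order $\nu$ that are Hölder continuous with exponent $s-\nu$ and constant 1.

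**Theorem 5.4.** The following hold for all $m\ge1$ and all sufficiently small $\varepsilon$.

(i) For the finite class, $\mathrm{Rand}(\varepsilon)=\Theta(\varepsilon^{-2}+m\varepsilon^{-2/3})$, with absolute constants.

(ii) For the Hölder class, put $\kappa=k/s$. Then
$$\mathrm{Rand}(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2}+m\varepsilon^{-(2+\kappa)/3}),&\kappa<1,\\ \Theta(\varepsilon^{-2}+m\varepsilon^{-\kappa}),&\kappa>1.\end{cases}$$
For $\kappa=1$, $\mathrm{Rand}(\varepsilon)$ is $\Omega(\varepsilon^{-2}+m\varepsilon^{-1})$ and $O(\varepsilon^{-2}+m\varepsilon^{-1}\log^2(1/\varepsilon))$. For every $\kappa$, $\mathrm{Det}(\varepsilon)=\Omega(\varepsilon^{-2}+m\varepsilon^{-1-\kappa})$. The constants and the threshold for $\varepsilon$ depend only on $k$ and $s$.

*Proof.* (i) With singleton cells, $N_j=m$ and $D=O(m2^J)=O(m\varepsilon^{-2/3})$. Apply Theorem 3.6 with $\varepsilon/9$. For the lower bound, use Lemma 5.1 with $M=m$ and
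$$K=\lfloor(4\varepsilon)^{-2/3}\rfloor,\qquad\delta=4\varepsilon K.\tag{17}$$
Here $K\delta^2\le1$ and $\delta/(3K)>\varepsilon$.

(ii) On a cube of side $\rho$, the function $f(x,(i,\cdot))$ is within $O(\rho^s)$ of a Taylor polynomial of degree $\nu$. Tensor product interpolation at $(\nu+1)^k$ points reproduces this polynomial, so it also has error $O(\rho^s)$. A maximizer of the interpolant over the closed cube therefore satisfies (4) when $\rho^s$ is at most a small constant times $\delta_j$.

Partitions into dyadic cubes thus satisfy Assumption 1, with $N_j=O(m\delta_j^{-\kappa})$ and $O(1)$ calls per evaluation. Hence
$$D=O\Big(m\varepsilon^{-\kappa}\Big(\sum_{j=0}^J2^{j(1-\kappa)/2}\Big)^2\Big).$$
The squared sum is $O(1)$ for $\kappa>1$, equals $(J+1)^2$ for $\kappa=1$, and is $O(\varepsilon^{-2(1-\kappa)/3})$ for $\kappa<1$. Theorem 3.6, applied with $\varepsilon/9$, gives the upper bounds.

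For the lower bounds, divide each of the $m$ cubes into subcubes of side $\rho$. In each subcube place a scaled copy $\psi_i$ of a fixed smooth bump, with values in $[0,1]$, maximum 1 and support in the interior. A combination of these bumps with coefficients in $[0,\delta]$ has derivatives of orders $\nu$ and $\nu+1$ bounded by $O(\delta\rho^{-\nu})$ and $O(\delta\rho^{-\nu-1})$. Its Hölder constant is therefore $O(\delta\rho^{-s})$. So, for small $\delta$, (13) embeds families of width $\delta$ with $M=\Theta(m\delta^{-\kappa})$ into the class.

Lemma 5.1 with $K=1$ and $\delta=4\varepsilon$ gives $\Omega(m\varepsilon^{-\kappa})$. With the choice (17), it gives $\Omega(m\varepsilon^{-(2+\kappa)/3})$. Lemma 5.2 with $K=\lfloor1/(5\varepsilon)\rfloor$ gives the deterministic bound. □

Table 1 compares these results with the bound obtained by applying [1] to a uniform grid of accuracy $\varepsilon$.

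**Table 1.** Numbers of oracle calls. A term $\varepsilon^{-2}$ is to be added inside each entry.

| Components | Grid and [1] | Randomized complexity | Deterministic lower bound |
|---|---|---|---|
| $m$ functions | $\widetilde O(m\varepsilon^{-2/3})$ | $\Theta(m\varepsilon^{-2/3})$ | $\Omega(m\varepsilon^{-1})$ |
| $m$ intervals, $s=2$ | $\widetilde O(m\varepsilon^{-7/6})$ | $\Theta(m\varepsilon^{-5/6})$ | $\Omega(m\varepsilon^{-3/2})$ |
| $m$ intervals, $s=1$ | $\widetilde O(m\varepsilon^{-5/3})$ | $\widetilde\Theta(m\varepsilon^{-1})$ | $\Omega(m\varepsilon^{-2})$ |
| $m$ cubes, $k\ge2$, $s=1$ | $\widetilde O(m\varepsilon^{-k-2/3})$ | $\Theta(m\varepsilon^{-k})$ | $\Omega(m\varepsilon^{-k-1})$ |

## 6. Conclusions

We have measured how much partial evaluation can save in Lipschitz convex minimax problems of unrestricted dimension. The findings are: (i) for every totally bounded metric index set, the covering numbers between the scales $\varepsilon$ and $\varepsilon^{1/3}$ determine the randomized complexity, up to a squared logarithm and a constant rescaling of $\varepsilon$; (ii) a partial bundle method with four halfspaces is optimal up to constants for finite minimax problems and for Hölder classes with $k\ne s$; (iii) this method certifies its answer and uses $O(\varepsilon^{-2})$ subgradients and projections in expectation; (iv) deterministic methods need $\Omega(N(10\varepsilon)/\varepsilon)$ calls on every metric index set.

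The exact logarithmic factor remains open when many scales contribute equally to (3). The practical performance of the method has not been tested.

## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, *Advances in Neural Information Processing Systems*, 34 (2021).

[2] J.-Y. Audibert and S. Bubeck, Regret bounds and minimax policies under partial monitoring, *Journal of Machine Learning Research*, 11 (2010), 2785–2836.

[3] A. Ben-Tal and A. Nemirovski, Non-Euclidean restricted memory level method for large-scale convex optimization, *Mathematical Programming*, 102 (2005), 407–456.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, *Advances in Neural Information Processing Systems*, 32 (2019).

[5] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, *Conference on Learning Theory*, PMLR 134 (2021), 866–882.

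[6] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz, Algorithmic chaining and the role of partial feedback in online nonparametric learning, *Conference on Learning Theory*, PMLR 65 (2017).

[7] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM*, 42 (1995), 488–499.

[8] R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, *Journal of Functional Analysis*, 1 (1967), 290–330.

[9] A. Fuduli, M. Gaudioso, G. Giallombardo and G. Miglionico, A partially inexact bundle method for convex semi-infinite minmax problems, *Communications in Nonlinear Science and Numerical Simulation*, 21 (2015), 172–180.

[10] A. Garg, R. Kothari, P. Netrapalli and S. Sherif, No quantum speedup over gradient descent for non-smooth convex optimization, *Innovations in Theoretical Computer Science*, 2021.

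[11] M. Gaudioso, G. Giallombardo and G. Miglionico, An incremental method for solving convex finite min-max problems, *Mathematics of Operations Research*, 31 (2006), 173–187.

[12] M. B. Giles, Multilevel Monte Carlo path simulation, *Operations Research*, 56 (2008), 607–617.

[13] E. Gladin, A. Popova and G. Babinskii, Sampled-max subgradient method for convex finite-max optimization, arXiv:2609.32872, 2026.

[14] K. C. Kiwiel, A proximal-projection bundle method for Lagrangian relaxation, including semidefinite programming, *SIAM Journal on Optimization*, 17 (2006), 1015–1034.

[15] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, *Mathematical Programming*, 69 (1995), 111–147.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] A. Oustry and M. Cerulli, Convex semi-infinite programming algorithms with inexact separation oracles, *Optimization Letters*, 19 (2025), 437–462.

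[18] L. Pesenti and A. Vladu, Discrepancy minimization via regularization, *ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[19] J. O. Royset and E. Y. Pee, Rate of convergence analysis of discretization and smoothing algorithms for semiinfinite minimax problems, *Journal of Optimization Theory and Applications*, 155 (2012), 855–882.

[20] S. Shalev-Shwartz and Y. Wexler, Minimizing the maximal loss: How and why, *International Conference on Machine Learning*, PMLR 48 (2016).

[21] C. Tang, J. Jian and G. Li, A proximal-projection partial bundle method for convex constrained minimax problems, *Journal of Industrial and Management Optimization*, 15 (2019), 757–774.

[22] B. Wei, W. B. Haskell and S. Zhao, Corporative stochastic approximation with random constraint sampling for semi-infinite programming, arXiv:1812.09017, 2018.

[23] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29 (2016).
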